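\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\test}{\mathrm{test}}

\begin{document}

\title{Approximation schemes for the bamboo garden trimming problem, and their limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In discrete Bamboo Garden Trimming (BGT), $n$ bamboos grow at daily rates $h(1)\ge\dots\ge h(n)$, one bamboo is cut per day, and the greatest height ever reached is to be minimized. Let $H^*$ be the optimum. Della Croce obtained approximation ratio about $1.888$, since lowered to $9/7$. We give two algorithms for every $\epsilon>0$. The first reaches height $(1+\epsilon)H^*$ in time $n^{O(s/\epsilon^2)}$ times a polynomial, where $s$ is the number of distinct values $\lceil\log_2h(j)\rceil$. This is polynomial for fixed $s$, and quasi-polynomial when $h(1)/h(n)$ is polynomially bounded. The second reaches height $(1+\epsilon)H^*+h(1)$, for arbitrary rates, in time $2^{O(\epsilon^{-6})}$ times a polynomial. The dependence on $1/\epsilon$ previously known for this guarantee was a tower of exponentials. We then prove that the merits of the two cannot be combined: for some constant $\epsilon_0>0$, approximating $H^*$ within $1+\epsilon_0$ is PSPACE-hard when rates are written in binary. Hence BGT has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{PSPACE}$.
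\end{abstract}

{\bf Keywords:} Bamboo trimming, Pinwheel scheduling, Approximation scheme, Inapproximability.

\section{Introduction}

We study the discrete Bamboo Garden Trimming problem of \cite{G17}. An instance $I$ lists, in binary, the positive rational growth rates $h(1)\ge\dots\ge h(n)$ of bamboos $b_1,\dots,b_n$, where $n\ge2$. All heights start at zero, and each evening one bamboo is cut back to zero. The height of a schedule is the supremum of the heights reached, and $H^*$ is its least possible value. With $H=\sum_jh(j)$, one has $H\le H^*\le2H$ \cite{G17}.

The ratio $2$ of \cite{G17} was improved by Della Croce \cite{DC} to $32000/16947$, and to $12/7$ in the limit $H/h(1)\to\infty$. The ratios $12/7$ \cite{vE}, $10/7$ \cite{HvS}, $4/3$ \cite{Ka} and $9/7$ \cite{Mi} followed. For small $x=h(1)/H$, the ratio $1+O(\sqrt x)$ of \cite{G24} was improved to $1+O(x\log^3(2/x))$ in \cite{Fe}.

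A schedule has height at most $K$ exactly when it solves the Pinwheel instance with \emph{deadlines} $a_j=\lfloor K/h(j)\rfloor$, that is, when $b_j$ is cut in every $a_j$ consecutive days. The \emph{density} of a set of bamboos is the sum of their values $1/a_j$. A feasible instance has density at most $1$ and has a periodic schedule \cite{Ho}, so we index schedules by $\mathbb Z$. Pinwheel feasibility is NP-hard \cite{KM}, strongly so \cite{KLS}, and PSPACE-complete \cite{Fo}. These results do not exclude any constant ratio above $1$.

The closest algorithmic work is by Kleinberg and Mishra \cite{KM}. Their scheme either refutes the deadlines $a_j$ or finds a \emph{relaxed} schedule, which serves $b_j$ at least $\lfloor t/((1+\epsilon)a_j)\rfloor$ times in any $t$ consecutive days. Its time bound contains a tower of height $O(1/\epsilon)$. A relaxed schedule may have gaps $\lceil(1+\epsilon)a_j\rceil$, so for BGT it gives height $(1+\epsilon)H^*+h(1)$. This has been described as yielding an approximation scheme for BGT \cite[Section 1.3]{Fo}, but the rounding cannot be ignored.

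\begin{lemma}
For every $\epsilon>0$ and all large $M$, the deadlines $(2,3,M)$ have a relaxed schedule, whereas the rates $(\frac12,\frac13,\frac1M)$ have $H^*\ge\frac43$.
\end{lemma}
\begin{proof}
Repeat the word $(b_1b_2)^kb_3$, where $1/\epsilon\le2k<M$. Any $m$ consecutive gaps of $b_1$ or of $b_2$ span at most $2m+\lceil m/k\rceil\le\lceil2m(1+\epsilon)\rceil$ days, so this is a relaxed schedule. A height below $4/3$ needs gaps at most $2$ for $b_1$ and at most $3$ for $b_2$. But then every cut of $b_3$ is flanked by cuts of $b_1$, and $b_2$ misses three days in a row.
\end{proof}

We prove the following, for $0<\epsilon\le1$.
\begin{enumerate}
\item Height $(1+\epsilon)H^*$, with no additive term, can be reached in time $n^{O(s/\epsilon^2)}|I|^{O(1)}$, where $s\le2+\log_2(h(1)/h(n))$ is the number of distinct values $\lceil\log_2h(j)\rceil$ (Theorem~\ref{t1}).
\item Height $(1+\epsilon)H^*+h(1)$ can be reached in time $2^{O(\epsilon^{-6})}|I|^{O(1)}$ (Theorem~\ref{t2}).
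\item Unless $\mathrm P=\mathrm{PSPACE}$, for small fixed $\epsilon$ no polynomial-time algorithm reaches height $(1+\epsilon)H^*$ on all instances (Theorem~\ref{t3}).
\end{enumerate}
We do not lower the constant $9/7$ for polynomial time on unrestricted instances. The third result shows that this constant cannot be brought arbitrarily close to $1$.

Our algorithms output a bound on the height, and a description from which the cut of day $t$ is found in time polynomial in $\log t$ and in the length of the description. We use one earlier algorithm as a subroutine.

\begin{fact}[\cite{G24}]\label{f}
A schedule of height at most $H+O(\sqrt{h(1)H})$ can be computed in polynomial time.
\end{fact}

\section{Main result}

Both algorithms give a common letter to a group of bamboos, and first decide on which days each letter is served. A word indexed by $\mathbb Z$ meets the \emph{demand} $(m,W)$ for a letter if any $\lfloor W\rfloor$ consecutive positions contain that letter at least $m$ times. We use letters $1,\dots,k$ with demands, and a letter $0$ without one.

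\begin{prop}\label{dp}
Let $(m_i,W_i)$, $1\le i\le k$, be positive integer demands, let $W=\max_iW_i$, and let $0<\eta,\xi\le\frac12$.
\begin{enumerate}
\item[(a)] In time polynomial in $\log W$ and $\prod_i(m_i+1)^{1/\eta}$, one can either certify that no word meets the demands, or find a periodic word meeting the demands $(m_i,(1+2\eta)W_i)$.
\item[(b)] Let also a rational $D\ge0$ be given. For some $S=(\xi^{-1}\log_2 4W)^{O(k/\eta)}$, in time polynomial in $S$ and the input length, one can either certify that no periodic word meets the demands with letter $0$ at frequency at least $D$, or find a word of period at most $SW$ that meets the demands $(m_i-2\xi W_i,(1+2\eta)W_i)$ with letter $0$ at frequency at least $D-\xi$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\lambda_i$ be the largest power of two not exceeding $\max\{1,\eta W_i\}$, and let $r_i=\lceil W_i/\lambda_i\rceil=O(1/\eta)$. Cut the positions at the multiples of $\lambda_i$ into \emph{$i$-buckets}, and consider the condition
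\begin{equation}\label{bk}
\text{for all $i$, any $r_i$ consecutive $i$-buckets contain $i$ at least $m_i$ times.}
\end{equation}
It follows from the demands, since $r_i\lambda_i\ge W_i$. It implies the demands in (a), since any $(r_i+1)\lambda_i-1\le W_i+2(\lambda_i-1)\le(1+2\eta)W_i$ consecutive positions include $r_i$ whole buckets.

(a) Let $2^\tau$ be the least power of two that is at least $2W$, so that $r_i\lambda_i\le2W_i\le2^\tau$. A \emph{block} is a word of length $2^t$ with $t\le\tau$. It is \emph{good} if (\ref{bk}) holds inside it. For each $i$, its \emph{signature} records the count of $i$ in the block if $2^t<\lambda_i$. Otherwise it records the counts in the first $r_i$ and last $r_i$ buckets, or in all buckets if there are fewer. Counts are truncated at $m_i$, so each length has $\prod_i(m_i+1)^{O(1/\eta)}$ signatures.

The signatures of two good blocks of equal length determine the signature of their concatenation and whether it satisfies (\ref{bk}). We can therefore list the signatures of good blocks for $t=0,\dots,\tau$. For each we keep one representative, stored as two pointers to its halves. At length $2^\tau$, draw an arc between two signatures if their concatenation satisfies (\ref{bk}). A word meeting the demands gives an infinite walk, and hence a cycle. Any cycle gives a periodic word satisfying (\ref{bk}).

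(b) Replace the counts by estimates. For $t=0$ the estimate is exact. For $t>0$ it is the sum of the estimates of the two halves, rounded up to a multiple of $2^t\xi/\tau$. By induction it exceeds the true count by an amount between $0$ and $2^tt\xi/\tau\le2^t\xi$, and it takes $O(\tau/\xi)$ values. Define goodness and signatures through estimates, and add to the signature the estimated number of zeros of the block.

A periodic word as in the statement gives a closed walk with on average at least $2^\tau D$ estimated zeros per block. Find a simple cycle of greatest average \cite{Karp}, and reject if there is none or its average is smaller. Otherwise the cycle gives the required word, because the error over $r_i$ buckets is at most $2\xi W_i$.
\end{proof}

We also store the true letter counts of the representatives. Following pointers then gives the letter of any day and its number of earlier occurrences, which is all we need below.

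Both algorithms try $K=H(1+i\eta)$ for $i=0,\dots,\lceil1/\eta\rceil$, with $a_j=\lfloor K/h(j)\rfloor$, and keep the first value not rejected. Only values $K<H^*$ will be rejected, so the value kept satisfies $K\le(1+\eta)H^*$.

\begin{theorem}\label{t1}
A schedule of height at most $(1+\epsilon)H^*$ can be computed in time $n^{O(s/\epsilon^2)}|I|^{O(1)}$, where $s$ is the number of distinct values $\lceil\log_2h(j)\rceil$.
\end{theorem}
\begin{proof}
Let $\eta=\epsilon/10$. Split the bamboos into $O(s/\eta)$ groups so that deadlines in a group differ by a factor at most $1+\eta$. A group with $m$ members and largest deadline $a$ gets the demand $(m,a)$, which every schedule of height at most $K$ meets. Apply Proposition~\ref{dp}(a), and cut the members of each group in rotation on the days of its letter. Every gap of $b_j$ is at most $(1+2\eta)(1+\eta)a_j$. The height is at most $(1+2\eta)(1+\eta)^2H^*\le(1+\epsilon)H^*$.
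\end{proof}

The second algorithm takes three ideas from \cite{KM}: setting aside a light band of deadlines, serving it on inserted days, and treating very long deadlines by density alone. It avoids the tower because both the number of demands and the precision of the counts are polynomial in $1/\epsilon$. The handling of wide groups adapts the linear grouping of \cite{FL}. Let $1/\eta$ be an integer, with $\eta=\Theta(\epsilon)$ sufficiently small, and put $Z=2^{\eta^{-6}}$.

\medskip
\noindent{\bf Algorithm $A$} (for one value of $K$).
\begin{enumerate}
\item Reject if the density exceeds $1$. Choose $\Omega=\eta^{-4}Z^i$, $0\le i<1/\eta$, so that the deadlines in $(\Omega,\Omega Z]$ have density at most $\eta$, and set these bamboos aside. Call the bamboos with $a_j>\Omega Z$ \emph{long}, and let $D$ be their density.
\item Make each bamboo with $a_j\le\eta^{-4}$ a group by itself. Sort the deadlines in $(\eta^{-4},\Omega]$ and cut the list into groups of density between $\eta^3$ and $(1+\eta)\eta^3$. Set aside the remainder, whose density is below $\eta^3$.
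\item Call a group \emph{narrow} if its deadlines differ by a factor at most $1+\eta$, and \emph{wide} otherwise. Let $a$ be its largest deadline. A narrow group with $m$ members gets the demand $(m,a)$. A wide group gets the demand $(\lceil(1-\eta)\eta^2a\rceil,\,a/\eta)$.
\item Apply Proposition~\ref{dp}(b) with $\xi=\eta^5$, and reject if it does. (If there are no groups, take the all-zero word.) Assign the days as in the proof below.
\end{enumerate}

\begin{theorem}\label{t2}
A schedule in which each $b_j$ stays below $(1+\epsilon)H^*+h(j)$ can be computed in time $2^{O(\epsilon^{-6})}|I|^{O(1)}$.
\end{theorem}
\begin{proof}
Let $K\ge H^*$ and take a periodic schedule of height at most $K$. Replace each cut by the letter of its group, or by $0$ if it has none. The narrow demands are met. So are the wide ones, since $\lfloor a/(\eta a_j)\rfloor\ge(1-\eta)a/(\eta a_j)$ for $a_j\le a$. The frequency of $0$ is at least $D$. Thus $K$ is not rejected.

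There are $O(\eta^{-4})$ demands, with $W\le\Omega/\eta$ and $\log W=O(\eta^{-7})$. Hence $S=2^{O(\eta^{-5}\log(1/\eta))}\le\eta^3Z$, which gives the time bound. Every demand has $m_i/W_i\ge\eta^4$, so the word found meets the demands $((1-2\eta)m_i,(1+2\eta)W_i)$.

We need the following observation. Suppose that a letter meets a demand $(m,W')$ with $m$ a positive integer, and that a set of bamboos has deadlines at least $W'/\eta^2$ and density at most $(1+O(\eta))m/W'$. Run the schedule of Fact~\ref{f}, for the rates $1/a_j$, on the days of this letter. Then $b_j$ waits at most $(1+O(\eta))a_jm/W'$ occurrences of the letter, and hence at most $(1+O(\eta))a_j+W'=(1+O(\eta))a_j$ days.

We now serve the bamboos according to their type.
\begin{itemize}
\item In a narrow group, serve $\lceil(1-2\eta)m\rceil$ members in rotation and set the others aside. Over all groups, this sets aside density $O(\eta)$.
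\item Number the wide groups by increasing deadlines, and let $J=1+\lceil\log_{1+\eta}(2\eta^{-3})\rceil$. All deadlines in wide group $i+J$ are at least $2\eta^{-3}$ times the largest one in wide group $i$. By the observation, we can serve group $i+J$ on the letter of group $i$. Set aside the first $J$ wide groups, of total density $O(J\eta^3)=O(\eta)$.
\item If $D\le\eta$, set the long bamboos aside. Otherwise serve them on letter $0$ by the observation, taking for $W'$ the period of the word, which is at most $SW\le\eta^2\Omega Z$.
\end{itemize}
Every bamboo served so far has gaps at most $(1+O(\eta))a_j$. Those set aside have density $O(\eta)$. By Fact~\ref{f} they have a schedule of their own with gaps at most $c\eta a_j$, for an absolute constant $c$. Let $g=\lfloor1/(c\eta)\rfloor$. Run that schedule on every $g$-th day, where its gaps become at most $a_j$, and run the word on the other days. A gap $\gamma$ of the word becomes at most $\gamma+\lceil\gamma/(g-1)\rceil<(1+O(\eta))\gamma+1$. So $b_j$ stays below $(1+O(\eta))K+h(j)$.
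\end{proof}

\section{The limit of approximation}

We now build gardens in which stretching all deadlines by a small constant factor gains nothing. A garden is a stack of \emph{levels} of constant size. Each level leaves one day in $R$ free, and the next level lives on the free days. A level acts as a finite automaton, and it signals to the next one by slightly displacing a free day. No bamboo has to resolve time more finely than the level just below its own. This is why the relative precision needed does not depend on the number of levels.

The inside of a level follows ideas of Fotakis et al.\ \cite{Fo}. From there we take the clock tasks, the jobs with periods and ascent bounds, the storage of variables in the order of jobs, and the forcing of a calendar by private primes, adjacency tests and a climbing job. Their reduction needs correct behaviour only on a long window. A stack needs it at all times, together with regularly spaced free days and a means of communication, so we give a separate construction in full. In this section days are called \emph{slots}.

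\subsection{Levels}

A level has positive integer parameters $w,\Delta,T,R$, with $T>wΔ$ meaning $T>w\cdot\Delta$. Its tasks are $T-w$ \emph{clock tasks} of deadline $T$, and \emph{jobs} of deadline $\pi_iT+\delta_i$. The integer $\pi_i$ is the \emph{period} of job $i$, and $\delta_i\in\{0,\dots,\Delta\}$ is its \emph{ascent}. A job is \emph{rigid} if $\delta_i=0$ and \emph{moving} otherwise. There are $\mu\ge1$ moving jobs. We require
\begin{equation}\label{lev}
\pi_iT\mid R\ \text{ for all jobs},\qquad \sum_i\frac1{\pi_i}=w-\frac TR,\qquad \pi_i\ge200\mu^2T\ \text{ for moving jobs}.
\end{equation}
A slot given to a task is a \emph{visit}, and a slot given to no task is a \emph{hole}.

Call a periodic schedule \emph{regular} if time splits into \emph{frames} of $T$ slots with the following properties. Each clock task has all gaps equal to $T$. The other $w$ offsets of a frame are called \emph{places} and numbered $1,\dots,w$ in order. Job $i$ is visited exactly once in each frame of one class modulo $\pi_i$, and in no other frame. Its place rises by at most $\delta_i$ between consecutive visits, and is constant if the job is rigid. Regularity is preserved by reversing time.

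\begin{prop}\label{reg}
Consider a schedule that meets the deadlines of a level.
\begin{enumerate}
\item[(a)] A hole and the $m$-th hole after it are at least $mR-R/4$ slots apart.
\item[(b)] If the schedule is periodic and its holes have frequency at least $1/R$, it is regular.
\end{enumerate}
\end{prop}
\begin{proof}
Write the number of non-clock slots in $(t,t+T]$ as $w-f(t)$, where $f(t)\ge0$. Call $t$ a \emph{break} if exactly one of $t,t+T$ is a clock slot. At a break, $f(t-1)+f(t)\ge1$.

Let $t_0<\dots<t_r$ be visits of job $i$ with consecutive differences at most its deadline, and let $[t_0,t_r-T]$ contain at most $\beta$ breaks. We claim that
\begin{equation}\label{drift}
t_r-t_0\le r\pi_iT+(2\beta+1)T.
\end{equation}
The numbers $t_j-j\pi_iT$ rise by at most $\Delta\le T$ per step. Remove the at most $\beta$ steps $[t_j,t_{j+1})$ that contain one of these breaks. In each of the at most $\beta+1$ stretches left, the visits use at most $w$ residues modulo $T$. Two cyclically consecutive residues among these are at distance at least $T/w>\Delta$. Such a gap cannot be crossed upwards, so the rise along a stretch is less than $T$. This proves (\ref{drift}).

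(a) Suppose that the two holes are closer. Thin out the visits of each moving job: starting far in the past, always jump to the last visit within the deadline. Three kept visits then span more than $\pi_iT$ slots. So the $36\mu^2T^2\le R/4$ slots preceding the first hole contain at most $2\mu$ kept visits. With $Y=10\mu T^2$, some $Y+T$ consecutive slots among them contain none. Let $s_0,\dots,s_0+T-1$ be the last $T$ of these. For each such $s$, the window $(s,s+mR]$ contains at least $m+1$ holes.

Let $\beta$ be the number of breaks in $[s_0+1,s_0+mR-1]$. The sum of $f$ over $[s_0,s_0+mR-1]$ is at least $\beta/2$. By averaging, one of the $T$ windows has at most $wmR/T-\beta/(2T)$ non-clock slots. Fix this window.

A rigid job has at least $mR/(\pi_iT)$ visits in it. Let a moving job have $r$ kept visits in it. The preceding kept visit is at time at most $s-Y$, and the following one is after $s+mR$. Applying (\ref{drift}) inside the window and the deadline to the two outer gaps gives
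\[
(r+1)\pi_iT>mR+Y-(2\beta+3)T.
\]
If $(2\beta+3)T\le Y$, integrality gives $r\ge mR/(\pi_iT)$. Otherwise $\beta\ge1$ and, as $\pi_iT\ge Y$,
\[
\frac{mR}{\pi_iT}-r<\frac{(2\beta+3)T}{Y}\le\frac{5\beta T}{Y}=\frac{\beta}{2\mu T}.
\]
So the moving jobs together fall short by at most $\beta/(2T)$ visits. By (\ref{lev}) the window has at most $m$ holes, a contradiction.

(b) Let a period of the schedule have length $\Lambda$, a multiple of $T$. Let it contain $\beta$ breaks, and let $F\ge\beta/2$ be the sum of $f$ over it. It has $(w\Lambda-F)/T$ non-clock slots. A rigid job takes at least $\Lambda/(\pi_iT)$ of them. By (\ref{drift}), applied over many periods, a moving job takes at least $\Lambda/(\pi_iT)-2\beta/\pi_i$. The number of holes is therefore at most
\[
\frac\Lambda R-\frac FT+\frac{4F\mu}{200\mu^2T}.
\]
Hence $F=0$, and each job has exactly $\Lambda/(\pi_iT)$ visits per period. In particular the clock tasks and the rigid jobs have all gaps equal to their deadlines.

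Start the frames inside a gap longer than $\Delta$ between two non-clock residues modulo $T$. Consecutive visits of job $i$ are then at most $\pi_i$ frames apart. By the count of visits they are exactly $\pi_i$ frames apart, and the deadline bounds the rise of the place by $\delta_i$.
\end{proof}

\subsection{Calendars}

A \emph{calendar} has $M$ cyclically ordered rows, each with $w$ \emph{cells} at places $1,\dots,w$. Each cell is open or closed. There are $N$ \emph{tokens}, with ascents in $\{1,\dots,\Delta\}$. Every row has $N$ open cells, except one \emph{pulse row}, which has $N+1$. The highest open cell of the pulse row is called $o$.

A \emph{run} goes through the rows forever, in both directions of time. In each row it puts the tokens on distinct open cells, and no token rises by more than its ascent from one row to the next. One pass through the rows is a \emph{cycle}. A cycle \emph{pulses} if a token occupies $o$.

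One token, the \emph{reader}, has ascent $9$. Two open cells in consecutive rows, the second $9$ places above the first, are the \emph{reading cells}. A cycle \emph{reads} if the reader occupies both.

\begin{prop}\label{cal}
Let $\Phi(x,x')$ be a Boolean circuit of size at most $z$, where $x$ and $x'$ are bit strings of the same length with two distinguished bits, \emph{pulse} and \emph{read}. There is a calendar with the following properties.
\begin{enumerate}
\item[(a)] In any run, the positions of the tokens in cycle $c$ determine a string $x_c$, and $\Phi(x_c,x_{c+1})$ holds for all $c$. Cycle $c$ pulses, or reads, exactly when the corresponding bit of $x_c$ is set.
\item[(b)] Every sequence with $\Phi(x_c,x_{c+1})$ for all $c$ comes from a run in which the reader rises by $9$ only between the reading cells.
\end{enumerate}
The numbers $N,\Delta,M,w$ can be taken to depend only on $z$ and to be polynomial in $z$, with $w>2M$ and with $M$ coprime to any fixed integer.
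\end{prop}
\begin{proof}
We implement variables $1,\dots,V$, each with two or three values. Variable $i$ has a \emph{family} with as many tokens as it has values. One token is \emph{weak}, with ascent $3i$, and the others are \emph{strong}, with ascent $3i+1$. The value of the variable is the position of the weak token within the family. The \emph{threshold} of the family is $3i-1$. Two more families consist of single tokens $\bot$ and $\top$, with ascent and threshold $1$ and $\Delta=3V+2$ respectively.

Let $G=2\Delta+2$. The \emph{rest row} is open at $G,2G,\dots,NG$, and the token at $jG$ has \emph{rank} $j$. Every operation below starts and ends with a rest row. If the $(j+1)$-th open cell of a row lies more than $\Delta$ above the $j$-th open cell of the previous row, then the $j$ lowest tokens remain the $j$ lowest. This justifies two basic operations.
\begin{itemize}
\item $\test(j,d)$, for $d\le\Delta$, is one row with $jG$ replaced by $jG+d$. It changes no rank, and it can be passed exactly when the token of rank $j$ has ascent at least $d$.
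\item $\mix(j)$ raises the open cell $jG$ by one place per row up to $(j+1)G-1$, and repeats the last row. The tokens of ranks $j$ and $j+1$ may be exchanged or not, using rises of at most $1$. No other rank changes.
\end{itemize}

A cycle begins and ends with the families sorted by threshold. At its start we enforce this by testing each rank against the threshold of its intended family. Two adjacent tokens of different families can be forced into either order: mix them, and test the intended rank of the higher family against its threshold. So we can force any interleaving of the families without changing any value. We can also let the run \emph{choose} a new value of a variable, by mixing up and then down through the consecutive ranks of its family.

Next we \emph{forbid} a pair of values of two variables $i<i'$. This means forbidding that a specified token $U$ of family $i$ and a specified token $U'$ of family $i'$ are both weak. Bring $U,\top,\bot,U'$ to ranks $j,\dots,j+3$, and perform
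\begin{gather*}
\mix(j+1),\ \mix(j),\ \test(j,3i+1),\ \mix(j),\\
\mix(j+2),\ \test(j+3,3i'+1),\ \mix(j+2),\ \mix(j+1),\\
\test(j+1,\Delta),\ \test(j+3,3i'-1),\ \test(j,3i-1).
\end{gather*}
The last line forces the original order back. If $U$ is weak, only $\top$ can pass the first test. Then $\bot$ has rank $j+2$, and the second test needs $U'$ strong. Conversely, if one of $U,U'$ is strong, it passes its own test and $\top$ passes the other.

Variables $1,2,3$ have two values and are used for communication. The reader is the weak token of variable $3$. One operation $\test(j,9)$ on the lower token of that family provides the reading cells. All other tests that the reader has to pass have $d\le8$.

For the pulse, bring the upper token $U_1$ of variable $1$ to rank $N$, and the upper token $U_2$ of variable $2$ to rank $N-1$. Put $p=(N-1)G$ and let $o$ be at place $NG+4$. Keep the lowest $N-2$ open cells. Let the others be $\{p-1,p,o\}$ in the pulse row and $\{p-1,p+7\}$ in the next row. Then raise these two cells to their rest positions one place at a time, and restore the order of the two tokens as above.

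The cell $o$ can be reached only by $U_1$, and only if $U_1$ is strong. The cell $p+7$ can be reached only from $o$, or by a strong $U_2$. If $U_1$ is strong and $U_2$ is weak, a pulse is therefore forced, and it is possible. If $U_1$ is weak and $U_2$ is strong, a pulse is impossible, and the rows can be passed with $U_1$ at $p-1$.

Express $\Phi$ by clauses of three literals, with auxiliary variables. Give each clause a three-valued variable that selects a literal, and forbid the selection of a false one. A cycle now proceeds as follows. It chooses $x'$ and the auxiliary and selecting variables, and checks $\Phi(x,x')$. It chooses $x$ and checks $x=x'$. It chooses variables $1,2,3$ and ties them to the distinguished bits of $x$. It then performs the pulse rows and the reading test. Unused variables, extra rest rows and extra closed places give the stated parameters.
\end{proof}

\subsection{Forcing a calendar}

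\begin{prop}\label{force}
Let $\ell\ge5$ be prime, and take a calendar with $w>2M$ and with $M>1$ coprime to $6\ell$. There is a level with $\mu\le N+wM$ whose moving jobs include the tokens. The tokens have a common period $\pi$, and all moving jobs have period at least $\pi$. The numbers $\pi,T,R$ depend only on $N,\Delta,M,w,\ell$. We have $R\equiv1\pmod{\ell^2}$, and $Q=R/(M\pi T)$ is an integer. Moreover:
\begin{enumerate}
\item[(a)] In a regular schedule, possibly after reversing time, the tokens are visited in the same frames and their places form a run. The $j$-th hole is at slot $Rj+y_j$ plus a constant, with $y_j\le0$. Call it \emph{displaced} if $y_j\ne0$. If the run pulses only in cycles of one class modulo $\ell$, then the frames with a displaced hole are exactly the frames in which a token occupies $o$.
\item[(b)] A run that pulses only in cycles divisible by $Q$ extends to a schedule of the level in which the places are consecutive slots. Its $j$-th hole is at slot $Rj+y_j$ plus a constant, where $-w\le y_j\le-1$ if cycle $jQ$ pulses and $y_j=0$ otherwise.
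\end{enumerate}
\end{prop}
\begin{proof}
\emph{Construction.} Write a cell as $x=(r,p)$, with row $0\le r<M$ and place $p$. The cells $(r,r+1)$ are the \emph{ladder cells}. Take distinct primes $\sigma_0,\sigma_1$ and $q_{0,x},q_{1,x},\rho_x$ for all cells $x$, all greater than $200(N+wM)^2(w\Delta+\ell^2)$. Call them \emph{large}. Put
\[
g_j=\sigma_j\prod_xq_{j,x},\qquad \pi=2g_0g_1,\qquad \pi'=2\pi\prod_{x\text{ ladder}}\rho_x,\qquad P=2M\pi\prod_x\rho_x.
\]
By Dirichlet's theorem we may assume that $\rho_x>\pi$ and $\pi\equiv\pi'\equiv1\pmod M$. Choose $T\in(w\Delta,w\Delta+\ell^2]$ so that $R=3PT$ is congruent to $1$ modulo $\ell^2$.

For a cell $x$ in a row of parity $j$, put $\alpha_x=q_{0,x}q_{1,x}$ and $e_x=g_jq_{1-j,x}$. The cell gets these rigid jobs:
\begin{center}
\begin{tabular}{|l|c|c|}\hline
type & number & period\\ \hline
1 & $\alpha_x-1$ & $M\alpha_x$\\
2 & $e_x/\alpha_x-1$ & $Me_x$\\
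3 & $1$ & $4Me_x$\\
4, if $x$ is closed & $1$ & $2Me_x$\\
4, if $x$ is open & $\sigma_{1-j}-1$ & $2Me_x\sigma_{1-j}$\\
5 & $\rho_x-3$ & $4Me_x\rho_x$\\ \hline
\end{tabular}
\end{center}
Besides the tokens there are two kinds of moving jobs, both of ascent $1$. The \emph{ladder job} has period $\pi'$. Each pair $x,x'$ of neighbouring cells of a row has a \emph{link job}, of period $2M\operatorname{lcm}(e_x,e_{x'})\rho_x\rho_{x'}$.

We define the remaining jobs together with the schedule for (b). Congruences refer to frame numbers. Put the jobs of $x=(r,p)$ at place $p$ of the frames $r\bmod M$. Let types 1 and 2 leave free the class $0\bmod e_x$. Within it, let types 3--5 leave free
\begin{itemize}
\item the frames that are $1+2(p-r)\bmod 4$ and $0$, $1$ or $2\bmod\rho_x$;
\item if $x$ is open, also the even frames divisible by $\sigma_{1-j}$.
\end{itemize}
The link job of $x=(r,p)$ and $x'=(r,p+1)$ takes the odd frames that are $r\bmod M$, $0\bmod\operatorname{lcm}(e_x,e_{x'})$, $1\bmod\rho_x$ and $2\bmod\rho_{x'}$. It alternates between the two cells. The ladder job takes the frames that are $3\bmod4$ and $0\bmod\pi'/4$, and follows the ladder cells. The open cells of the frames divisible by $\pi$ are reserved for the run.

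The set of slots not yet used or reserved is periodic with a period of $P$ frames. Fill it with rigid jobs of period $P$. The run leaves one spare cell every $M\pi$ frames, which is $o$ unless the cycle pulses. Add rigid \emph{spare jobs}: two of period $3M\pi$, and $P/(M\pi)-1$ of period $3P$. They cover $o$ in all cycles except those divisible by $Q=3P/(M\pi)$, where the spare cell is a hole. This gives (\ref{lev}) and (b).

We now prove (a), in five steps.

\emph{Step 1: cells.} A \emph{site} is a place together with a class of frames modulo $M$. Each job of a cell stays in one site. Type 1 jobs of different cells cannot share a site, because their periods have greatest common divisor $M$. There are $wM$ cells and $wM$ sites. So each cell owns exactly one site, in which its type 1 jobs leave one class modulo $M\alpha_x$.

Any other job of a cell that lies in this site has period divisible by $\alpha_x$, so it belongs to $x$. Hence all jobs of $x$ lie in the site of $x$. Type 2 leaves one class modulo $Me_x$. Within it, a job of type 4 differs in parity from every job of type 3 or 5, because their periods have greatest common divisor $2Me_x$. What remains of the site is therefore:
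\begin{itemize}
\item a \emph{test reservation}, made of three classes modulo $4Me_x\rho_x$ inside one class modulo $4Me_x$;
\item if $x$ is open, a \emph{main reservation}, which is one class modulo $2Me_x\sigma_{1-j}$. It has the same class modulo $Me_x$ as the test reservation, and the opposite parity.
\end{itemize}
All other jobs, and all holes, lie in reservations.

Call a reservation \emph{foreign} to a moving job if its modulus has a large prime factor $q$ that does not divide the period of the job. Its frames include at most a fraction $3/q$ of the frames of the job. There are at most $2wM$ reservations, and $q>6wM(M+1)$. So every moving job has $M+1$ consecutive visits outside all foreign reservations.

\emph{Step 2: rows.} For the link job of $x,x'$, every reservation is foreign except the test reservations of $x$ and $x'$. Indeed, every main modulus is divisible by $\sigma_0\sigma_1$. The period of the job is $2\bmod4$, so three of its consecutive visits alternate between these two reservations. Hence $x$ and $x'$ are at adjacent places, and their test reservations agree modulo $2Mg_j$. It follows that each row fills one class of frames modulo $M$, in its own order or in reverse. Its main reservations agree modulo $2g_j$, and its test reservations have the other parity.

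\emph{Step 3: tokens.} All test reservations are foreign to a token, so a token visits a main reservation in every row. Thus all main reservations have the same parity, which we call \emph{main}. Rows $0$ and $1$ then determine the class of the token modulo $2g_0g_1=\pi$. So all tokens use the same frames, and by parity they use only open cells, at all times.

\emph{Step 4: order.} Suppose that the ladder job had main parity. It would visit a main reservation in every row, so it would use token frames. This is impossible in a row with only $N$ open cells. So it has test parity, and $M+1$ of its consecutive visits are at ladder cells.

The ladder cell of row $r$ is at place $r+1\le M$, or at place $w-r\ge M+2$ if the row is reversed. The job cannot rise from the first range to the second, so either no row is reversed or all are. Reverse time if all are. To climb from place $1$ to place $M$, the job must meet the rows in the order $0,\dots,M-1$. As $\pi\equiv\pi'\pmod M$, the tokens meet them in the same order. So they form a run.

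\emph{Step 5: holes.} By (\ref{lev}), the holes occupy one class of frames modulo $3P$, with one hole in each. The number of holes and spare jobs in a frame has period $P$ and mean $1/(M\pi)$. It is positive on the frames of a spare job of period $3M\pi$. Since $3\nmid P$, it is positive on the whole class modulo $M\pi$ that contains these frames, and hence zero elsewhere. That spare job cannot lie in a test reservation, as $4\nmid3M\pi$. So the holes have main parity.

If the frames of the holes are not token frames, they contain no moving job. The hole then has a constant place, and we take $y_j=0$. Otherwise the hole is the spare cell of the pulse row, and we measure $y_j$ from $o$. It is then displaced exactly when a token occupies $o$.

It remains to show that every pulse displaces a hole. Suppose that in a pulse the spare cell holds a job $i$. This job is rigid, since the link and ladder jobs have test parity. It holds the same cell $\pi_i$ cycles later, which forces another pulse. But $\pi_i$ divides $R$ and so is coprime to $\ell$, contrary to the assumption on the run.
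\end{proof}

\subsection{Stacking the levels}

We reduce from a corridor tiling problem, of a standard kind \cite{Ch}. A \emph{tile} has a bottom colour, a top colour, a left letter and a right letter. Given tile sets $\mathcal T_1,\dots,\mathcal T_\nu$, we ask for a tiling of $\{1,\dots,\nu\}\times\mathbb Z$, with matching sides, in which column $k$ uses $\mathcal T_k$.

\begin{lemma}\label{til}
For some fixed finite sets of colours and letters, this problem is PSPACE-hard. This holds even if letters carry a tag in $\mathbb Z_3$, both letters of a tile have the same tag, and the tag increases by one from a tile to any tile that fits above it.
\end{lemma}
\begin{proof}
By padding, some deterministic machine decides a PSPACE-complete language within the $\nu$ tape cells of its input. We may assume that it halts on the first cell in fewer than $2^{c\nu}$ steps, for a constant $c$. View it as a cellular automaton that fixes halting configurations.

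A colour holds the content of a tape cell, $c$ bits of a counter, and the tag. A letter holds the contents of the two adjacent cells, a carry, a flag common to the row, and the tag. Each row increments the tag, and increments the counter modulo $2^{c\nu}$. The flag equals the carry out of the last column. If the flag is $0$, the automaton makes a step. If it is $1$, the first cell must be accepting, and every cell is reset to its initial content, which is built into the tile set of its column. Every tiling has a reset each $2^{c\nu}$ rows, so a tiling exists exactly when the machine accepts.
\end{proof}

Fix a prime $\ell\ge5$ greater than the number of letters, and let $L=\ell^2$. Identify the letters with distinct nonzero multiples of $\ell$ in $\mathbb Z_L$. Let $B=2^\kappa$, with $\kappa$ chosen below. Column $k$ is simulated by the following program, which makes one step per cycle.
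\begin{itemize}
\item It stores the cycle number $c$ modulo $L$, a tile of $\mathcal T_k$, and two multiples $u,v$ of $\ell$ in $\mathbb Z_L$. A \emph{round} consists of $L$ cycles, starting at $c\equiv0$.
\item The tile, $u$ and $v$ change only when a new \emph{epoch} begins, which may happen only at the start of a round. The new tile must fit above the old one. Its left letter is added to $u$, and its right letter to $v$.
\item If $k>1$, the program reads exactly when $c\equiv u\pmod L$. If $k=1$, it never reads.
\item If $k<\nu$, it may pulse only when $c\equiv v\pmod L$, and an epoch may end only after at least $B$ pulses. If $k=\nu$, it never pulses, and every epoch lasts exactly $B$ rounds.
\end{itemize}
With a binary counter, these rules form a circuit of size $O(\kappa)$. Proposition~\ref{cal} gives calendars with common parameters that are polynomial in $\kappa$. Fix $\kappa$ so large that
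\begin{equation}\label{B}
B>2LM(N+wM+1).
\end{equation}
Proposition~\ref{force} turns the calendar of column $k$ into \emph{level $k$}. Only finitely many different levels can occur, and they share the constants $\pi,T,R$. All their deadlines are at most $2R$.

We now define the garden. For a task of level $k$ with deadline $d$, put $E=dR$, except that $E=dR-1$ for the reader of a level $k\ge2$. The task becomes a bamboo with growth rate
\[
\frac1{(E+\frac14)R^{k-2}}.
\]
Add one \emph{last} bamboo by the same formula, with $k=\nu+1$ and $E=R$. The garden has $O(\nu)$ bamboos, whose rates have $O(\nu)$ bits.

Given a schedule, let $X_k$ be the set of slots not used by levels $1,\dots,k$, so that $X_0=\mathbb Z$. Level $k$ lives on $X_{k-1}$, and its holes form $X_k$. The \emph{$X_k$-distance} of two slots of $X_k$ is the number of steps between them along $X_k$.

\begin{prop}\label{yes}
If a tiling exists, then $H^*\le1$.
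\end{prop}
\begin{proof}
In its $e$-th epoch, each level stores its tile from row $e$ of the tiling. Since the letters match, we can make $v$ of level $k$ equal to $u$ of level $k+1$ in every epoch.

We fix the timing from level $\nu$ downwards. If level $k+1$ reads in cycle $c$ of its epoch $e$, let level $k$ pulse in cycle $cR$, and assign this pulse to its epoch $e$. The pulse is allowed because $R\equiv1\pmod L$. Different pulses lie in different rounds. Start each epoch of level $k$ with the round of its first pulse. By induction every such epoch has at least $B$ pulses and at least $B$ rounds, so the program is obeyed.

Propositions~\ref{cal}(b) and~\ref{force}(b) give a schedule for each level. Place level $k+1$ on the holes of level $k$, with the second reading cell of its cycle $0$ on hole $0$. In cycle $c$ this cell falls on hole $cM\pi T$, which belongs to cycle $cR$ of level $k$. So the displaced holes of level $k$ are exactly the slots at which readings of level $k+1$ end. Give $X_\nu$ to the last bamboo.

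For $k\ge2$, consecutive visits of a task of level $k$ are at $X_{k-2}$-distance at most $E$. For tasks other than the reader, this holds because they use no displaced hole. The gap of a reading is at most $dR-1$, and every other gap of the reader is at most $(d-1)R+w\le dR-1$. The same bound holds for the last bamboo, since level $\nu$ never pulses.

Any $m$ steps along $X_j$ span at most $mR+w$ steps along $X_{j-1}$. They therefore span at most $(m+\frac w{R-1})R^j\le(m+\frac14)R^j$ slots. So all these bamboos have height at most $1$. Those of level $1$ do too, since they meet their deadlines.
\end{proof}

\begin{prop}\label{no}
Let $\epsilon_0=1/(6R^2)$. If $H^*\le1+\epsilon_0$, then a tiling exists.
\end{prop}
\begin{proof}
Take a periodic schedule of height at most $1+\epsilon_0$. Since $E\le2R^2$,
\begin{equation}\label{gap}
(1+\epsilon_0)\left(E+\tfrac14\right)<E+\tfrac23.
\end{equation}

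\emph{Step 1: stretching gains nothing.} We show by induction that level $k$ meets its deadlines on $X_{k-1}$. For $k=1$ this follows from (\ref{gap}). Let $k\ge2$. By Proposition~\ref{reg}(a) for the lower levels, $m$ steps along $X_{k-2}$ span at least
\[
mR^{k-2}-\tfrac14\sum_{j=1}^{k-2}R^j\ \ge\ \left(m-\tfrac13\right)R^{k-2}
\]
slots. Together with (\ref{gap}), this gives:
\begin{equation}\label{E}
\text{consecutive visits of a task of level $k$ are at $X_{k-2}$-distance at most $E$.}
\end{equation}
If their $X_{k-1}$-distance is $m$, then $mR-R/4\le E\le dR$, so $m\le d$. This completes the induction. Statement (\ref{E}) also holds for the last bamboo.

\emph{Step 2: all levels are regular.} By (\ref{E}) for the last bamboo, the holes of level $\nu$ have frequency at least $1/R$. So level $\nu$ is regular by Proposition~\ref{reg}(b). If level $k+1$ is regular, consecutive visits of one of its clock tasks are at $X_k$-distance $T$ and at $X_{k-1}$-distance at most $TR$. So the holes of level $k$ have frequency at least $1/R$, and level $k$ is regular too.

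Each level thus executes its program, either forwards or backwards in time. Number its cycles in its own direction, in agreement with its stored value $c$. It pulses only in cycles divisible by $\ell$, so all of Proposition~\ref{force}(a) applies. Fix $k<\nu$. The $j$-th hole of level $k$ has index $Rj+y_j$, plus a constant, in $X_{k-1}$. All $y_j$ are at most $0$ if level $k$ runs forwards, and at least $0$ if it runs backwards.

\emph{Step 3: every reading meets a pulse.} Let a reading of level $k+1$ use the holes $j<j'$ of level $k$. Then $j'-j$ is at least the reader's deadline $d=\pi T+9$, so (\ref{E}) gives $y_{j'}<y_j$. Hence $j'$ is displaced if level $k$ runs forwards, and $j$ is displaced otherwise.

A cycle of level $k+1$ spans $M\pi T$ holes of level $k$, and so $M\pi TQ=R$ cycles of level $k$. A reading in cycle $c$ therefore meets a pulse in cycle $c_0\pm cR$. Here $c_0$ is a constant, and the sign is $+$ exactly when the two levels run in the same direction. The value $u$ at the reading and the value $v$ at the pulse satisfy
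\begin{equation}\label{uv}
v\equiv c_0\pm u\pmod L.
\end{equation}
In level $\nu$ the value $u$ keeps changing. By (\ref{uv}), periodicity and downward induction, all epochs of all levels are finite.

\emph{Step 4: no epoch goes unread.} Consider a clock task or rigid job of level $k+1$. Its visits are holes $j,j+d,j+2d,\dots$ of level $k$, where $d$ divides $R$. By (\ref{E}), $y$ does not increase along them, so by periodicity it is constant. Two consecutive ones are $dQ$ cycles of level $k$ apart, and $\ell\nmid dQ$. They cannot both be displaced, so none is.

Every displaced hole of level $k$ is therefore a visit of a moving job of level $k+1$, or a hole of level $k+1$. Two consecutive rounds of level $k+1$ contain at most $2LM(\mu+1)$ such slots, which is less than $B$ by (\ref{B}). So a whole round of level $k+1$ lies between the first and last displaced holes of any epoch of level $k$. The reading in that round meets a pulse of this epoch.

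\emph{Step 5: the tiles match.} By Step 4, successive readings meet the same epoch of level $k$ or adjacent ones. Letters are nonzero, so (\ref{uv}) shows that they meet the same epoch exactly when they lie in the same epoch of level $k+1$. The epochs of the two levels thus correspond one to one, in order of time.

Suppose that the levels run in opposite directions, and number corresponding epochs in the direction of level $k$. Taking differences in (\ref{uv}), the right letter of level $k$ in epoch $e+1$ equals the left letter of level $k+1$ in epoch $e$. As $e$ grows by one, the tag of the first letter grows by one and the tag of the second falls by one. This is impossible in $\mathbb Z_3$.

So all levels run in the same direction. By (\ref{uv}), the right letter of level $k$ equals the left letter of level $k+1$ in corresponding epochs. The stored tiles form a tiling.
\end{proof}

\begin{theorem}\label{t3}
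There is an absolute constant $\epsilon_0>0$ such that, for rates written in binary, it is PSPACE-hard to distinguish $H^*\le1$ from $H^*>1+\epsilon_0$. In particular, BGT has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{PSPACE}$.
\end{theorem}
\begin{proof}
The garden is computed from the tile sets in polynomial time, and $R$ does not depend on them. Combine Lemma~\ref{til} with Propositions~\ref{yes} and~\ref{no}.
\end{proof}

\section{Conclusions}

Every ratio above $1$ is attainable for BGT in polynomial time when the rates occupy a bounded number of binary scales, and in quasi-polynomial time when $h(1)/h(n)$ is polynomially bounded. For arbitrary rates it is attainable, with singly exponential dependence on $1/\epsilon$, if one more day of growth is allowed. By Theorem~\ref{t3}, this extra day cannot be removed in polynomial time unless $\mathrm P=\mathrm{PSPACE}$.

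Two questions remain. Our $\epsilon_0$ is extremely small, and the best polynomial-time ratio is still to be located between $1+\epsilon_0$ and $9/7$. Also, our hard gardens have exponentially large $h(1)/h(n)$, which leaves open whether Theorem~\ref{t1} can be made polynomial when this quotient is polynomially bounded.

\end{document}
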